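# Optimal noise-induced barren plateau bounds and their threshold under non-unital noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noise can flatten the training landscape of a variational quantum algorithm. For $n$ qubits, $L$ layers and local Pauli noise with parameter $q<1$, Wang et al. bounded every partial derivative by a multiple of $\sqrt n\,q^{cL+1}$, where $c\approx0.72$. They left open the tightness of this bound and its extension to non-unital noise. We address both questions. For every strictly contractive unital qubit channel, the largest normalized derivative in the plateau regime is $(2+o(1))\sqrt n\,q^{L+1}$. On a $d$-dimensional lattice with product input, $\sqrt n$ can be replaced by $O(L^d)$, even for global observables. We then consider non-unital noise of arbitrarily small rate $\gamma$. In every lattice circuit, derivatives decay exponentially in the number of subsequent layers, provided the polarization of the noise is below $\gamma^{d/2}$ up to logarithms. The exponent $d/2$ is optimal.

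## I. Introduction

Variational Quantum Algorithms (VQAs) are among the leading proposals for using quantum computers without error correction [1,2]. They can only be trained if changes in the parameters produce measurable changes in the cost. This fails on a barren plateau, where gradients are exponentially small [3].

Wang et al. [4] showed that noise alone can produce such a plateau. Their main theorem states that, under local Pauli noise, every ansatz satisfies
$$
|\partial_{lm}\widetilde C|\le\sqrt{8\ln2}\;N_O\|\boldsymbol\omega\|_\infty\|\boldsymbol\eta_{lm}\|_1\,\sqrt n\,q^{cL+1},\qquad c=\frac1{2\ln 2}. \tag{1}
$$
Here $\boldsymbol\omega$ and $\boldsymbol\eta_{lm}$ are the Pauli coefficients of the observable and of the gate generator, and $N_O$ counts the terms of the observable. They called this effect a Noise-Induced Barren Plateau (NIBP).

The exponent $c$ comes from a Rényi contraction estimate [5]. One can take $c=1$ for depolarizing noise and, more generally, for self-adjoint semigroups of unital qubit channels [6,7]. Yan et al. [8] cover all strictly contractive unital qubit channels, without a sharp rate. Beigi and Mehrabi [9] recently found the exact minimum output entropy at fixed input entropy for a two-parameter family containing the depolarizing channel. For lattice circuits with depolarizing noise, Nelson et al. [10] proved that local regions decouple at a rate $q^{L/2}$ in trace norm, independently of $n$. These upper bounds do not determine how large a gradient can actually be.

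Less is known for non-unital noise. Mele et al. [11] showed that the early layers of *random* circuits are untrainable, but their worst-case bounds require strong noise. Singkanipa and Lidar [12] studied Hilbert–Schmidt contractive maps. A worst-case theorem for all weak noise is impossible, because a circuit can use non-unital noise as a refrigerator [13]. Shtanko and Sharma [14] built such refrigerators on $d$-dimensional lattices when the polarization exceeds roughly $\gamma^{d/2.71}$, where $\gamma$ is the noise rate. This leaves open how much non-unitality an NIBP can tolerate.

In this work we prove two theorems, each with a matching converse. Theorem 1 replaces Eq. (1) by a bound whose rate, dependence on $n$ and leading constant are all optimal. Theorem 2 extends worst-case gradient decay to non-unital noise on lattices and locates the threshold polarization at $\gamma^{d/2+o(1)}$.

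We first describe the framework and state the results. The Methods explain the arguments and their origins, and the Supplementary Notes contain the full proofs.

## II. Results

### A. General framework

We use the ansatz of Ref. [4], with layers $U_l=\prod_m e^{-i\theta_{lm}H_{lm}}W_{lm}$, where the $W_{lm}$ are arbitrary fixed unitaries. Writing $\mathcal U_l$ for the channel of $U_l$, the noisy cost is
$$
\widetilde C=\mathrm{Tr}[O\rho_{\rm out}],\qquad \rho_{\rm out}=(\mathcal N_L\circ\mathcal U_L\circ\cdots\circ\mathcal N_1\circ\mathcal U_1\circ\mathcal N_0)(\rho).
$$
We write $\partial_{lm}=\partial/\partial\theta_{lm}$, and $\|\cdot\|$ for the operator norm.

Each $\mathcal N_l$ is a tensor product of qubit channels, which may vary in space and time. A qubit channel acts on Bloch vectors as $v\mapsto Mv+t$. We assume that all of them satisfy
$$
\|M\|\le q=1-\gamma,\qquad |t|\le p\gamma,\qquad 0<q<1. \tag{2}
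$$
We call $\gamma$ the *rate* and $p$ the *polarization*, since the fixed point has a Bloch vector of length at most $p$. Unital noise has $p=0$, and Pauli noise additionally has diagonal $M$.

In a *lattice circuit* of dimension $d$ and range $r$, the qubits occupy distinct sites of $\mathbb Z^d$. Each $U_l$ is a product of gates on disjoint sets of $\ell_\infty$-diameter at most $r$, and each factor $e^{-i\theta_{lm}H_{lm}}$ belongs to one gate. For lattice circuits we assume $\gamma\le1/2$ and put $\Lambda=\ln(e/\gamma)$. The constants $c_1,c_2,c_3>0$ below depend only on $d$ and $r$.

Logarithms are natural, $D$ is the relative entropy, and
$$
\phi(x)=\tfrac{1+x}2\ln(1+x)+\tfrac{1-x}2\ln(1-x)=\sum_{k\ge1}\frac{x^{2k}}{2k(2k-1)}.
$$

### B. General analytical results

We begin with the cost itself.

**Lemma 1 (Concentration of the cost).** *Under unital noise, every ansatz satisfies $D(\rho_{\rm out}\|I/2^n)\le n\phi(q^{L+1})$. Consequently*
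$$
\big|\widetilde C-2^{-n}\mathrm{Tr}\,O\big|\le\|O\|\sqrt{2n\phi(q^{L+1})}.
$$

Our first main result determines the worst-case derivative.

**Theorem 1 (Optimal bound on the partial derivative).**

*(a) Under unital noise, every ansatz satisfies*
$$
|\partial_{lm}\widetilde C|\le2\|O\|\|H_{lm}\|\sqrt{2n\phi(q^{L+1})}\le2\|O\|\|H_{lm}\|\sqrt n\,q^{L+1}\Big(1+\tfrac15q^{2L+2}\Big). \tag{3}
$$

*(b) Fix any unital qubit channel with $\|M\|=q\in(0,1)$ and use it at every location. Let $\Gamma(n,L)$ be the supremum of $|\partial_{lm}\widetilde C|$ over inputs, ansatzes, parameters and observables with $\|O\|,\|H_{lm}\|\le1$. If $n\to\infty$ and $\sqrt n\,q^L\to0$, then*
$$
\Gamma(n,L)=(2+o(1))\sqrt n\,q^{L+1}.
$$

We have $\phi(x)\le x^2\ln2$, $\|O\|\le N_O\|\boldsymbol\omega\|_\infty$ and $\|H_{lm}\|\le\|\boldsymbol\eta_{lm}\|_1$. The first bound in Eq. (3) is therefore at most $q^{(1-c)L}$ times the bound in Eq. (1). Part (b) shows that no further asymptotic improvement is possible for any such channel.

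The circuits in part (b) use non-local layers. Geometric locality removes the dependence on $n$ while preserving the rate $q^L$.

**Proposition 1 (Size-independent bound).** *For a lattice circuit with unital noise and product input, and for any observable,*
$$
|\partial_{lm}\widetilde C|\le c_3\|O\|\|H_{lm}\|\,L^d\,q^{L+1}.
$$

Non-unital noise continually restores some polarization, so derivatives in the last layers need not vanish. The relevant variable is then the number $L-l$ of layers after the parameter. Our second main result identifies when exponential decay in this variable is unavoidable.

**Theorem 2 (Threshold under non-unital noise).**

*(a) Let $T=\lceil c_1\Lambda/\gamma\rceil$ and suppose that*
$$
p^2\le c_2\,\gamma^d/\Lambda^{d+1}. \tag{4}
$$
*Then every lattice circuit, with any $n$, any input and any observable, satisfies*
$$
|\partial_{lm}\widetilde C|\le2\|O\|\|H_{lm}\|\,2^{-\lfloor (L-l)/T\rfloor}. \tag{5}
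$$

*(b) Fix $0<\nu<d/2$, put $p=\gamma^\nu$, and let the noise on each qubit be $\rho\mapsto(1-\gamma)\rho+\gamma(I+pZ)/2$. For each sufficiently small $\gamma$, there are lattice circuits of range 2 and arbitrarily large depth $L$, with $n=O(L)$, product input and $\|O\|=\|H_{1m}\|=1$, for which some first-layer derivative satisfies*
$$
|\partial_{1m}\widetilde C|\ge\frac1{12L}
$$
*at some point of the landscape.*

Condition (4) involves neither $n$ nor $L$. Its exponent has a simple interpretation. Each relaxed qubit has an entropy deficit of order $p^2$, and a local circuit can reach about $\gamma^{-d}$ qubits in one relaxation time. The threshold occurs when these together supply one clean bit.

**Corollary 1 (Worst-case effective depth).** *Under condition (4), two lattice circuits with the same noise and the same last $k$ layers have costs differing by at most $4n\|O\|2^{-\lfloor k/T\rfloor}$, even if their inputs differ.*

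Thus, in this regime, the logarithmic effective depth found for random circuits in Ref. [11] holds for every lattice circuit.

### C. Application-specific analytical results

**Remark 1 (Shared parameters).** In the Quantum Alternating Operator Ansatz and the Unitary Coupled Cluster ansatz, one parameter controls several gates. By the chain rule, its derivative is bounded by the sum of our bounds for those gates. In particular, Corollaries 2 and 3 of Ref. [4] hold with $c=1$.

**Remark 2 (Thermal relaxation).** Consider generalized amplitude damping with damping probability $a\le3/4$, level spacing $E$ and inverse temperature $\beta$. It has $q=\sqrt{1-a}$ and $|t|=a\tanh(\beta E/2)$, so Eq. (2) holds with $p=2\tanh(\beta E/2)$. Theorem 2(a) therefore applies above a finite temperature that is independent of the circuit size.

## III. Discussion

Theorem 1 gives the exact asymptotic strength of NIBPs in the setting where they were introduced. Theorem 2 shows that on a lattice the decay of early-layer gradients requires neither exactly unital noise nor random gates. Both upper bounds hold at every point of the landscape, so no initialization strategy avoids them.

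Some limitations remain. The two parts of Theorem 2 leave a gap of $\gamma^{o(1)}$ in the polarization. The threshold is sharp for the noise class (2) as a whole, and we have not proved the converse for each individual channel. Low-temperature relaxation lies outside condition (4), as refrigerator constructions require. Finally, we do not know the best power of $L$ in Proposition 1, or whether its rate holds for entangled inputs.

## IV. Methods

### A. Outline of the proof of Theorem 1

Lemma 1 follows from a quantum version of Mrs. Gerber's lemma [15]. Ref. [9] proved such an inequality for its family of channels, also by induction from a one-qubit dephasing estimate. We reach all unital qubit channels by combining King's decomposition [16] with Frenkel's integral formula [17]. The passage to derivatives is the parameter-shift argument of Ref. [4].

The converse needs a new construction, since a single majority vote attains only a fraction $\sqrt{2/\pi}$ of the bound. We arrange the basis states on a circle and alternate small cyclic shifts with idle periods. During idling, the noise suppresses multi-qubit correlations relative to single-qubit biases. The combined effect rotates the collective bias onto one qubit with vanishing relative loss.

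### B. Outline of the proofs of Proposition 1 and Theorem 2

We follow a conditional entropy through a light cone and multiply the estimates for distant regions, as Ref. [10] does for depolarizing noise. The chain-rule tensorization is standard, and related entropy comparisons appear in Ref. [18]. The new estimate is that non-unitality contributes only at *second* order in $p$, which produces the exponent $d/2$. We iterate it by a block argument in the spirit of Dobrushin and Shlosman, using the decomposition behind the quantum Wasserstein distance [19].

The converse uses the refrigerator strategy of Refs. [13,14], based on algorithmic cooling [20]. Replacing the three-bit compressors of Ref. [14] by large majority votes gives the optimal exponent. The cooled bits then drive Gács's reliable automaton [21].

---

# Supplementary Information

## Supplementary Note 1 – Preliminaries

### A. Definitions

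Let $f(x)=x\ln x-x+1$, so that $\phi(x)=[f(1+x)+f(1-x)]/2$. The channel $\mathcal E_A$ replaces the qubits in $A$ by the maximally mixed state. If $R$ denotes everything outside $A$, including any reference system, set
$$
J_A(\rho)=D(\rho\|\mathcal E_A\rho)=S(\mathcal E_A\rho)-S(\rho)=|A|\ln2-S(A|R).
$$
This quantity is convex in $\rho$, invariant under unitaries inside $A$, nondecreasing in $A$, and at most $2|A|\ln2$. We use Pinsker's inequality in the form $\|\rho-\sigma\|_1^2\le2D(\rho\|\sigma)$.

Let $\mathcal W$ be a stretch of a lattice circuit. The *causal past* $\mathcal W_A$ of an output set $A$ is obtained by going backward from $B=A$. In a noise layer, keep the channels on $B$. In a unitary layer, keep the gates meeting $B$ and add their supports to $B$. Omitted operations commute with all later kept ones. Hence $\mathcal W=\mathcal W'\circ\mathcal W_A$ for a channel $\mathcal W'$ acting outside $A$.

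### B. Useful lemmas

**Supplementary Lemma 1 (King [16], Lemma 4).** *Let $\Psi_s$ multiply the off-diagonal entries of a qubit state by $s$. Given a qubit state $\xi$, every unital qubit channel with $\|M\|=s$ is a convex combination of channels $\mathcal V\circ\Psi_s\circ\mathcal V'$, with $\mathcal V,\mathcal V'$ unitary and $\mathrm{Tr}[Z\,\mathcal V'(\xi)]=0$.*

**Supplementary Lemma 2 (Scalar model).** *Let $\omega$ be a state and let $K$ be traceless and Hermitian, with $-\omega\le K\le a\omega$ for some $a>0$. There is a random variable $\zeta\in[-1,a]$ such that*
$$
D(\omega+sK\|\omega)=\mathbb E f(1+s\zeta)\qquad(0\le s\le1). \tag{S1}
$$
*If a unitary conjugation fixes $\omega$ and sends $K$ to $-K$, then $\zeta$ is symmetric. In all cases,*
$$
D(\omega+sK\|\omega)\ge f(1-s)\,D(\omega+K\|\omega). \tag{S2}
$$

*Proof.* The convex function $u(x)=\|x\omega-K\|_1$ equals $x$ for $x\ge a$ and $-x$ for $x\le-1$. Thus $u''/2$ is a probability measure on $[-1,a]$, which we take as the law of $\zeta$. The difference $u(x)-\mathbb E|x-\zeta|$ is affine. It equals $\mathbb E\zeta$ for $x\ge a$ and $-\mathbb E\zeta$ for $x\le-1$, so it vanishes and $\mathbb E\zeta=0$. It follows that $\mathrm{Tr}(x\omega+yK)_+=\mathbb E(x+y\zeta)_+$ for all real $x,y$.

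Frenkel's formula [17] states that
$$
D(\rho\|\sigma)=\int_1^\infty\Big[\frac{\mathrm{Tr}(\rho-y\sigma)_+}{y}+\frac{\mathrm{Tr}(\sigma-y\rho)_+}{y^2}\Big]dy .
$$
The same integral with scalars $x,1$ in place of $\rho,\sigma$ equals $f(x)$, which proves Eq. (S1). Under the stated symmetry, $u$ is even.

For Eq. (S2), let $0<s<1$ and $z\ge-1$. Taylor's formula gives
$$
f(1+sz)=z^2\int_0^1\frac{(s-v)_+}{1-v}\cdot\frac{1-v}{1+vz}\,dv .
$$
Both factors are nonincreasing in $v$. Chebyshev's integral inequality gives $f(1+sz)\ge f(1-s)f(1+z)$. Now average over $z=\zeta$. ∎

**Supplementary Lemma 3 (Conditional contraction).** *Let $q\ge1/2$, and let $\mathcal N$ be a product of channels on $A$ satisfying Eq. (2). Then*
$$
J_A(\mathcal N\rho)\le\begin{cases}qJ_A(\rho)&\text{if }p=0,\\[2pt](1-\gamma/2)J_A(\rho)+16\Lambda\gamma p^2|A|&\text{if }p\le1/(8\Lambda).\end{cases}
$$

*Proof.* The chain rule gives $J_A=\sum_i[\ln2-S(A_i|A_{<i}R)]$. Noise on $A_{<i}$ can only decrease the $i$-th term. It therefore suffices to treat one qubit with an arbitrary reference. We drop the subscript $A$.

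*Unital case.* Up to unitaries, $M=\mathrm{diag}(\lambda_1,\lambda_2,\lambda_3)$ with $q\ge\lambda_1\ge\lambda_2\ge|\lambda_3|$. Complete positivity gives $\lambda_1+\lambda_2-\lambda_3\le1$. Let $\mathcal P_i$ be complete dephasing in the $i$-th Pauli basis, and put $j_i=J(\mathcal P_i\rho)\ge0$. The uncertainty relation $S(X|R)+S(Z|R)\ge\ln2+S(A|R)$ of Ref. [22], applied to each pair of bases, says that $j_i+j_k\le J(\rho)$ for $i\ne k$.

If $\lambda_3\ge0$, the channel is a mixture of $\mathrm{id},\mathcal P_1,\mathcal P_2$ with weights $\lambda_3,\lambda_1-\lambda_3,\lambda_2-\lambda_3$, with the remaining weight on $\mathcal E$. Convexity gives $J(\mathcal N\rho)\le\lambda_1J(\rho)$.

If $\lambda_3<0$, it is a mixture of $\mathcal P_1$, $\mathcal P_2$, and $\mathcal P_3$ followed by a bit flip, with weights $|\lambda_i|$ and the remainder on $\mathcal E$. Hence $J(\mathcal N\rho)\le\sum_i|\lambda_i|j_i$. The constraints on $(j_1,j_2,j_3)$ define a polytope with vertices $0$, $J(\rho)e_i$ and $\frac12J(\rho)(1,1,1)$. The sum is therefore at most $\max(\lambda_1,\frac12)J(\rho)\le qJ(\rho)$.

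*General case.* Replacing each Kraus operator $V$ by $Y\bar VY$ gives the channel $v\mapsto Mv-t$. By averaging, $v\mapsto Mv$ is also a channel, which we call $\mathcal N^{\rm u}$.

Put $\epsilon=\gamma/(8\Lambda)$ and $\omega=\frac I2\otimes\rho_R$. Then $|t|\le\epsilon$, and
$$
(1-\epsilon)\mathcal N\rho+\epsilon\omega=(1-\epsilon)\mathcal N^{\rm u}\rho+\epsilon\,\xi\otimes\rho_R,
$$
where $\xi$ is the state with Bloch vector $(1-\epsilon)t/\epsilon$. We have $\mathcal N\rho\le4\omega$, because $\omega$ is the average of four Pauli conjugates of $\mathcal N\rho$. Apply Eq. (S2) on the left, and convexity and the unital case on the right. This gives
$$
f(\epsilon)J(\mathcal N\rho)\le qJ(\rho)+\epsilon\,\phi(|t|/\epsilon)\le qJ(\rho)+8\Lambda\gamma p^2 .
$$
Finally, $\ln(e/\epsilon)\le4\Lambda$, so $f(\epsilon)=1-\epsilon\ln(e/\epsilon)\ge1-\gamma/2$. Since $q\le(1-\gamma/2)^2$, division proves the claim. ∎

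**Supplementary Lemma 4 (Local erasure).** *Let $\mathcal W$ be a stretch of a lattice circuit with $T$ noise layers and at most $T$ unitary layers. Let $A^+$ consist of the qubits within distance $rT$ of $A$. Then*
$$
\|(\mathrm{id}-\mathcal E_A)\mathcal W\|_\diamond^2\le\|(\mathrm{id}-\mathcal E_A)\mathcal W_A\|_\diamond^2\le|A^+|\cdot\begin{cases}3q^T&\text{if }p=0,\\[2pt]3e^{-\gamma T/2}+64\Lambda p^2&\text{if }p\le1/(8\Lambda).\end{cases}
$$

*Proof.* The first inequality holds because $\mathcal W'$ commutes with $\mathcal E_A$.

For the second, take any input with a reference and follow the sets $B\subseteq A^+$ that define $\mathcal W_A$. Across a unitary layer that enlarges $B$ to $B'$,
$$
J_B(\text{after})\le J_{B'}(\text{after})=J_{B'}(\text{before}).
$$
Across a noise layer, apply Supplementary Lemma 3. The final value of $J_A$ is at most $2\ln2\,|A^+|q^T$ in the first case. In the second, summing a geometric series bounds it by $|A^+|(2\ln2\,e^{-\gamma T/2}+32\Lambda p^2)$. Pinsker's inequality completes the proof, since the diamond norm of a difference of channels is attained on a state. ∎

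## Supplementary Note 2 – Proof of Lemma 1 and Theorem 1(a)

Let $\Delta(\rho)$ be the relative entropy of $\rho$ to the maximally mixed state. Fix $\lambda\ge0$ and set $b=\max_{0\le x\le1}[\phi(qx)-\lambda\phi(x)]$. We claim that a layer of unital noise satisfies
$$
\Delta(\mathcal N\rho)\le\lambda\Delta(\rho)+nb. \tag{S3}
$$

We use induction on $n$, the case $n=0$ being trivial. Apply Supplementary Lemma 1 to the first qubit, with $\xi$ its marginal. Since $\Delta$ is convex and unitarily invariant, we may assume that $\mathcal N=\Psi_s\otimes\mathcal N'$ with $0\le s\le q$, and that $\mathrm{Tr}[Z_1\rho]=0$.

Let $\mathcal P=\Psi_0\otimes\mathrm{id}$. Then $\mathcal P\rho=\frac12\sum_z|z\rangle\langle z|\otimes\rho_z$ for states $\rho_z$. Every state $\sigma$ obeys
$$
\Delta(\sigma)=D(\sigma\|\mathcal P\sigma)+\Delta(\mathcal P\sigma). \tag{S4}
$$
Now take $\sigma=(\mathrm{id}\otimes\mathcal N')\rho$, $\omega=\mathcal P\sigma$ and $K=\sigma-\omega$. Then $\mathcal N\rho=\omega+sK$ and $\mathcal P\mathcal N\rho=\omega$. Conjugation by $Z_1$ fixes $\omega$ and negates $K$, so $-\omega\le K\le\omega$. Supplementary Lemma 2 and data processing give
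$$
D(\mathcal N\rho\|\omega)=\mathbb E\phi(s|\zeta|)\le\lambda\,\mathbb E\phi(|\zeta|)+b=\lambda D(\sigma\|\omega)+b\le\lambda D(\rho\|\mathcal P\rho)+b.
$$
The induction hypothesis gives
$$
\Delta(\omega)=\tfrac12\sum_z\Delta(\mathcal N'\rho_z)\le\lambda\Delta(\mathcal P\rho)+(n-1)b.
$$
Adding these inequalities and using Eq. (S4) proves Eq. (S3).

The ratio of the derivatives of $\phi(qx)$ and $\phi(x)$ is $q\,\mathrm{artanh}(qx)/\mathrm{artanh}(x)$. It is nonincreasing on $(0,1)$, because the ratios of the corresponding positive Taylor coefficients decrease. Given $x_0\in(0,1]$, take $\lambda$ to be its value at $x_0$, with $\lambda=0$ if $x_0=1$. The maximum defining $b$ is then attained at $x_0$, and Eq. (S3) shows that
$$
\Delta(\rho)\le n\phi(x_0)\quad\Longrightarrow\quad\Delta(\mathcal N\rho)\le n\phi(qx_0).
$$
Every input satisfies $\Delta(\rho)\le n\phi(1)$. Iterating over the $L+1$ noise layers and applying Pinsker's inequality proves Lemma 1.

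For the derivative, write $H_{lm}/\|H_{lm}\|$ as a convex combination of Hermitian unitaries $P$ acting on its support. For $V=e^{-i\pi P/4}$ we have $-i[P,\sigma]=V\sigma V^\dagger-V^\dagger\sigma V$. Thus
$$
\partial_{lm}\rho_{\rm out}=\|H_{lm}\|\;\mathbb E_P(\rho_P^+-\rho_P^-), \tag{S5}
$$
where $\rho_P^\pm$ are the outputs with $V^{\pm1}$ inserted into layer $l$. Lemma 1 applies to both, so each is within $\sqrt{2n\phi(q^{L+1})}$ of $I/2^n$ in trace norm. This proves the first inequality in Eq. (3). The second follows from $2\phi(x)\le x^2+(2\ln2-1)x^4$. ∎

## Supplementary Note 3 – Proof of Theorem 1(b)

Only the lower bound remains. Absorbing single-qubit rotations into the input, layers and observable, we may assume that $M$ is diagonal and that the noise sends $Z$ to $qZ$.

Put $N=n-1$. Represent a diagonal state by its density $h(x_0,\dots,x_N)$ relative to the uniform measure on $\{\pm1\}^n$. Inner products and norms of functions refer to that measure. A noise layer acts by the operator $\mathsf N$ that multiplies monomials of degree $j$ by $q^j$. Set $G_N=N^{-1/2}\sum_{i=1}^Nx_i$, and let $\Pi$ project onto the span of the orthonormal pair $(x_0,G_N)$.

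**A cyclic shift.** Regard $[-1,1)$ as a circle with normalized measure. List the strings $(x_1,\dots,x_N)$ in nondecreasing order of $G_N$. Assign the $i$-th string to $|u|\in((i-1)2^{-N},i2^{-N})$, and let $x_0=\mathrm{sgn}\,u$. For a fixed dyadic $\epsilon\in(0,\frac12)$ and large $N$, the shift $(\mathsf Ph)(u)=h(u+\epsilon)$ permutes basis states. It is therefore an allowed layer.

Let $F$ be the standard normal quantile function. By the central limit theorem, $G_N\to G:=F(|u|)$ almost everywhere. Convergence also holds in $L^2$, since all these functions have norm 1. Hence the $2\times2$ matrix $B_N$ of $\Pi\mathsf P\Pi$ converges to the matrix $B$ computed with $(x_0,G)$.

The shift changes the sign of $x_0$ on two arcs of length $\epsilon$. Direct integration gives
$$
\langle x_0,\mathsf Px_0\rangle=1-2\epsilon,\qquad\langle x_0,\mathsf PG\rangle=-\langle G,\mathsf Px_0\rangle=\alpha:=2\int_{1-\epsilon}^1F(u)\,du.
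$$
As $\epsilon\to0$, we have $\alpha\to0$ and $\alpha/\epsilon\ge2F(1-\epsilon)\to\infty$.

For the remaining entry, put $\ell(u)=\ln|\tan(\pi u/2)|$. The function $1/F'$ is concave on $(0,1)$, so
$$
F'(u)\le\frac{\sqrt{\pi/2}}{\min(u,1-u)}\le\sqrt{\pi/2}\;\ell'(u).
$$
Thus $G$ is a $\sqrt{\pi/2}$-Lipschitz function of $\ell$. The Fourier series
$$
\ell=-2\sum_{j\text{ odd}}\frac{\cos\pi ju}j,\qquad x_0=\frac4\pi\sum_{j\text{ odd}}\frac{\sin\pi ju}j
$$
give $\|\mathsf P\ell-\ell\|_2=\frac\pi2\|\mathsf Px_0-x_0\|_2=\pi\sqrt\epsilon$. Therefore $1-\langle G,\mathsf PG\rangle=\frac12\|\mathsf PG-G\|_2^2=O(\epsilon)$.

It follows that $B$ differs from a rotation through angle $\alpha$ by $O(\epsilon+\alpha^2)$. Both matrices are contractions. For $k=\lfloor\pi/(2\alpha)\rfloor$, telescoping gives
$$
\langle x_0,B^kG\rangle=1-O(\epsilon/\alpha+\alpha). \tag{S6}
$$

**The circuit.** Fix $\epsilon$ and an integer $w\ge1$. Start in $|0\rangle^{\otimes n}$ and idle through $L-kw$ noise layers. This number is eventually positive, because $L\to\infty$. With $\beta=q^{L-kw}$, the density is
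$$
\prod_{i=0}^N(1+\beta x_i)=1+\beta\sqrt N\,(G_N+e),\qquad\|e\|_2^2=\frac{(1+\beta^2)^n-1-N\beta^2}{N\beta^2}\to0,
$$
since $N\to\infty$ and $N\beta^2\to0$.

Next perform $k$ rounds of $w$ layers each. The first layer of a round applies $\mathsf P$ followed by an independent uniformly random permutation of qubits $1,\dots,N$. The other layers are idle. Let $\mathsf A$ denote the average over these permutations. On functions of mean zero, $q^{-w}\mathsf N^w\mathsf A$ is a contraction within distance $q^w$ of $\Pi$. The resulting density $h$ therefore satisfies
$$
\mathbb E\langle x_0,h\rangle\ge\sqrt N\,q^L\Big(\langle x_0,B_N^kG_N\rangle-kq^w-\|e\|_2\Big).
$$
Fix permutations that achieve at least this average.

In the last layer apply $e^{-i\theta Y_0}$, and measure $O=Z_0$. Then $\widetilde C=q\cos(2\theta)\langle x_0,h\rangle$. Differentiating at $\theta=-\pi/4$ yields
$$
\liminf\frac{\Gamma(n,L)}{2\sqrt n\,q^{L+1}}\ge\langle x_0,B^kG\rangle-kq^w .
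$$
Let $w\to\infty$ and then $\epsilon\to0$. By Eq. (S6), the right side tends to 1. ∎

## Supplementary Note 4 – Proof of Proposition 1

Put $T=L+1$. For $1\le j\le6$, let $A_j$ consist of the qubits within distance $jrT$ of the differentiated gate. Each $A_j$ has $O(L^d)$ elements.

The states $\rho_P^\pm$ in Eq. (S5) have the same marginal outside $A_1$, since the causal past of that region omits the gate. It thus suffices to bound $\|(\mathrm{id}-\mathcal E_{A_1})\sigma\|_1$ for $\sigma=\rho_P^\pm$. Using the shell $\Sigma=A_5\setminus A_3$, split
$$
(\mathrm{id}-\mathcal E_{A_1})\sigma=(\mathrm{id}-\mathcal E_{A_1})\mathcal E_\Sigma\sigma+(\mathrm{id}-\mathcal E_{A_1})(\mathrm{id}-\mathcal E_\Sigma)\sigma .
$$

The causal past of $A_3$ lies in $A_4$, while that of the complement of $A_5$ lies outside $A_4$. The input is a product state, so $\mathcal E_\Sigma\sigma$ factorizes between $A_3$ and the rest. Moreover, $\sigma_{A_3}$ is a marginal of the output of a depth-$L$ noisy circuit on $A_4$. By Lemma 1, the first term has trace norm at most
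$$
2\big\|\sigma_{A_3}-I/2^{|A_3|}\big\|_1\le2\sqrt{2|A_4|\phi(q^T)}.
$$

The causal pasts of $A_1$ and $\Sigma$ lie in the disjoint sets $A_2$ and $A_6\setminus A_2$. Hence the circuit factors as $\mathcal W'\circ(\mathcal W_{A_1}\otimes\mathcal W_\Sigma)$, with $\mathcal W'$ acting outside $A_1\cup\Sigma$. Applying Supplementary Lemma 4 to both factors bounds the second term by $3|A_6|q^T$.

Both terms are $O(L^dq^{L+1})$. ∎

## Supplementary Note 5 – Proof of Theorem 2(a) and Corollary 1

Take $c_1\ge1$ and $c_2\le1/64$, so that $T\ge2$ and $p\le1/(8\Lambda)$. Tile $\mathbb Z^d$ by cubes with $rT$ sites per side, placing the differentiated gate inside one cube. Call an operator $\Xi$ *anchored* if $\mathcal E_Q\Xi=0$ for some cube $Q$.

Let $\mathcal W$ be a stretch of $T$ noise layers and $T$ unitary layers, and let $\mathcal E_Q\Xi=0$. Write $Q_1,\dots,Q_{3^d}$ for $Q$ and its neighboring cubes. The causal past of the complement of their union misses $Q$. Hence $\mathcal E_{Q_1}\cdots\mathcal E_{Q_{3^d}}\mathcal W\Xi=0$, and telescoping gives
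$$
\mathcal W\Xi=\sum_{j=1}^{3^d}\mathcal E_{Q_1}\cdots\mathcal E_{Q_{j-1}}(\mathrm{id}-\mathcal E_{Q_j})\mathcal W\Xi. \tag{S7}
$$
The $j$-th term is annihilated by $\mathcal E_{Q_j}$, so it is anchored. By Supplementary Lemma 4, the trace norms of the terms sum to at most $\kappa\|\Xi\|_1$, where
$$
\kappa^2=(27rT)^d\big(3e^{-\gamma T/2}+64\Lambda p^2\big).
$$
Using $c_1\Lambda/\gamma\le T\le2c_1\Lambda/\gamma$, the inequality $\Lambda/\gamma\le e^{2\Lambda}$ and condition (4), we obtain
$$
\kappa^2\le(54rc_1)^d\big(3e^{(2d-c_1/2)\Lambda}+64c_2\big).
$$
Since $\Lambda\ge1$, choosing $c_1$ large and then $c_2$ small ensures $\kappa\le1/2$.

We can apply the same decomposition to each term in the next stretch. After $j$ stretches, the trace norm of an anchored operator is therefore at most $2^{-j}$ times its initial value.

Immediately after $\mathcal U_l$, the derivative of the state $\sigma$ is $\Xi=-i[H',\sigma]$. Here $H'$ is supported in the differentiated gate and $\|H'\|=\|H_{lm}\|$. The partial trace of $\Xi$ over that gate vanishes, so $\Xi$ is anchored, with $\|\Xi\|_1\le2\|H_{lm}\|$. The remaining circuit consists of $\lfloor(L-l)/T\rfloor$ stretches followed by a channel. This proves Eq. (5).

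For Corollary 1, consider the difference of the two states before the shared layers. It is traceless and has trace norm at most 2. Telescoping over all occupied cubes, as in Eq. (S7), writes it as a sum of at most $n$ anchored operators, each of trace norm at most 4. Apply the same contraction to each. ∎

## Supplementary Note 6 – Proof of Theorem 2(b)

We use the following result.

**Supplementary Lemma 5 (Gács [21], non-ergodicity theorem).** *There exist $s\ge2$, $\epsilon_0>0$, a nearest-neighbor rule $\Phi$ for cells on $\mathbb Z$ holding $s$ bits each, and two initial configurations $\xi^0,\xi^1$ with the following property. Suppose a random evolution starts at $\xi^z$. Suppose also that, conditionally on the past, any specified $j$ cells all deviate from $\Phi$ in the next step with probability at most $\epsilon_0^j$. Then at every time a designated bit of cell 0 equals $z$ with probability at least $2/3$.*

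Fix a small $\epsilon>0$ with $(55s\epsilon)^{1/11}\le\min(\epsilon_0,1)$. In Steps 1–3, implicit constants may depend on $d,\nu,s,\epsilon$, but not on $\gamma$.

**Step 1: Classical circuits.** Apart from the first layer, we use only permutation gates on at most three bits. Identify $|0\rangle,|1\rangle$ with $+1,-1$. In each noise layer, each bit is independently *hit* with probability $\gamma$ and replaced by a fresh bit of mean $p$.

We use the standard fact that three-bit reversible gates generate all even permutations of bit strings. An even permutation on a bounded number of bits in a box of side $b\ge3$ can thus be performed inside that box in depth $O(b)$ and range 2. For each gate, swap its bits together, apply it, and swap them back. We let the labels of bits follow these routing swaps. The routing is deterministic, so hits on labeled bits remain independent.

**Step 2: A cooler.** Let $a\ge3$ be odd and $k=a^d$. Let $\mu(\beta)$ be the mean of the majority of $k$ independent bits of mean $\beta$. Then $\beta<\mu(\beta)\le k\beta$ on $(0,1)$, and $\mu'(0)\sim\sqrt{2k/\pi}$ as $k\to\infty$. Since $\nu<d/2$, we can fix $a$ so large that $\mu'(0)>\frac23\sqrt k$ and
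$$
1-\delta:=\frac{\nu\ln a}{\ln(\sqrt k/2)}\in(0,1).
$$
Majority is a balanced function, so some permutation writes it into the first bit. Composing if necessary with a transposition that preserves the first bit makes this permutation even.

A level-0 cooler is one bit of mean $\beta_0=p$. A level-$j$ cooler occupies a cube of side $a^j$, initially filled with independent bits of mean $p$. It runs level-$(j-1)$ coolers in its $k$ subcubes and applies the majority permutation to their outputs. Its total depth is $O(a^j)$. Let $\beta_j$ be the mean of its output.

The expected number of hits on the $k$ active bits during the last stage is $O(\gamma a^j)$. Condition on a pattern of $i\ge1$ such hits. If the inputs and fresh bits were unbiased, the output would be unbiased. Changing their means one at a time shows that its actual mean has absolute value at most $k\beta_{j-1}+ip$. Consequently, whenever $\beta_{j-1}\ge p$,
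$$
\beta_j\ge\mu(\beta_{j-1})-O(\gamma a^j)\,\beta_{j-1}. \tag{S8}
$$

Choose $\beta_*\in(0,1-\epsilon)$ such that $\mu(\beta)\ge\frac23\sqrt k\,\beta$ on $[0,\beta_*]$. Provided $\gamma a^j$ is small enough, Eq. (S8) multiplies the mean by at least $\sqrt k/2$ per level until it exceeds $\beta_*$. The function $\mu(\beta)-\beta$ has a positive minimum on $[\beta_*,1-\epsilon]$, so $O(1)$ further levels reach $1-\epsilon$. Thus $\beta_h\ge1-\epsilon$ for some
$$
h\le\frac{\ln(1/p)}{\ln(\sqrt k/2)}+O(1).
$$
For all $j$ up to this bound, $\gamma a^j=O(\gamma^\delta)$, which justifies the smallness requirement. The cooler has side and depth $O(\gamma^{\delta-1})$, and it outputs $|0\rangle$ with probability at least $1-\epsilon$.

**Step 3: A memory.** Divide time into rounds of $\Theta=\lfloor\epsilon/\gamma\rfloor$ layers. Choose $g=O(\Lambda)$ such that $k^h(1-\gamma)^{(g-1)\Theta}\le\epsilon$.

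Arrange cells in an infinite row along the first coordinate axis. Each cell has $s$ data bits on that axis and $g$ banks of $s$ coolers. The cooler bits start independently with mean $p$. A cell fits in a cube of side $b=O(\Lambda\gamma^{\delta-1})=o(\Theta)$.

In each round, every cell does the following, using its banks in cyclic order.

1. Run the coolers of the next bank.
2. Add the value of $\Phi$ on its own and its neighbors' data, modulo 2, to the $s$ cooler outputs. Do this in three stages, according to the cell index modulo 3.
3. Exchange the contents of its data bits and these output bits, then idle.

Operations 2 and 3 are even permutations because $s\ge2$. The work takes $O(b)$ layers, so it fits in a round for small $\gamma$.

Call a cell *bad* in a round if any of the following occurs.

- Some bit of its current bank has not been hit since that bank's previous round of use. This condition is omitted at first use.
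- Some cooler outputs $|1\rangle$.
- One of its data bits or current output bits is hit during the round. We count $\mathcal N_0$ in the first round.

The first event has probability at most $s\epsilon$. When it does not occur, the bank holds independent fresh bits, so the second has probability at most $s\epsilon$. The third has probability at most $2s\gamma(\Theta+1)\le3s\epsilon$. A cell is therefore bad with probability at most $5s\epsilon$.

Badness is determined by the noise on the cell's data during the round and by the randomness of its current bank since the previous use. These variables are disjoint for different cells and have not affected earlier data. Hence the bad events of a round are mutually independent and independent of the data history.

Errors spread only through the three stages of operation 2. A cell is thus updated according to $\Phi$ unless a cell within distance 5 is bad. Among any $j$ cells, at least $j/11$ have disjoint neighborhoods of this radius. Conditionally on the past, all $j$ deviate with probability at most $(55s\epsilon)^{j/11}\le\epsilon_0^j$. Supplementary Lemma 5 applies.

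**Step 4: A large derivative.** Start the data bits in $|0\rangle$. Reserve the first layer of the first round for a gate $e^{-i\theta_{1m}X}$ on each data bit. Angles in $\{0,\pi/2\}$ prepare $\xi^0$ or $\xi^1$. Call the corresponding parameter vectors $\boldsymbol\theta^0$ and $\boldsymbol\theta^1$.

Let $L$ be any multiple of $\Theta$, and let $O$ be $Z$ on the designated bit of cell 0. By Step 3,
$$
\widetilde C(\boldsymbol\theta^0)-\widetilde C(\boldsymbol\theta^1)\ge\tfrac23 .
$$
Deleting the gates and qubits outside the causal past of this bit leaves the cost unchanged. For fixed $\gamma$, it leaves $O(L)$ qubits. At most $4L+1$ parameters remain, because the data bits lie on one axis and the range is 2.

By the mean value theorem, at some point between $\boldsymbol\theta^0$ and $\boldsymbol\theta^1$ we have $\frac\pi2\sum_m|\partial_{1m}\widetilde C|\ge\frac23$. At that point, some $m$ satisfies
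$$
|\partial_{1m}\widetilde C|\ge\frac4{3\pi(4L+1)}\ge\frac1{12L}. \qquad ∎
$$
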